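# Keeping the Seed in Heat Kernel Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

A sweep over a graph diffusion is meant to find a community around a seed node. Personalized PageRank always ranks the seed first. The heat kernel does not, and its community can omit the seed. We ask how good a diffusion community can be if it must contain its seed. Given a set of conductance $\phi$ and volume $k$, we prove that from most of its nodes the heat kernel has a sweep set that contains the seed and has conductance $O(\sqrt{\phi\log k/\log\log k})$. A deterministic local algorithm finds such a set. This improves on the $O(\sqrt{\phi\log k})$ guarantee for PageRank. We then prove that the factor $\log k/\log\log k$ is optimal among all diffusions with nonnegative coefficients. In our examples, every asymptotically better sweep set is disjoint from the target set, whichever of its nodes is the seed.

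## 1. Introduction

Local community detection starts from a seed node, diffuses mass from it, and returns the best set among the top-ranked nodes. Kloster and Gleich [6] gave a deterministic local algorithm, `hk-relax`, for the heat kernel diffusion. On large networks they observed that it finds sets of better conductance than personalized PageRank.

Theory points the same way. Suppose the seed lies in a set $S$ of conductance $\phi$ and volume $k$. For most seeds, PageRank finds a set of conductance $O(\sqrt{\phi\log k})$ [1]. Diffusions concentrated on walks of about one length, as the heat kernel is, can reach $O(\sqrt\phi)$ if the output may be larger [7, 8].

These guarantees differ in a way that seems to have gone unexamined. A PageRank community contains its seed, whereas the stronger guarantee only promises a good set somewhere in the graph. We ask how much of the improvement remains when the community has to contain the seed. The answer is a factor of $\sqrt{\log\log k}$.

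We fix notation in Section 2 and show when the heat kernel drops its seed in Section 3. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses related work. The proofs are in the appendices.

**Summary of contributions**

- The heat kernel can drop its seed exactly when its time parameter exceeds 1. We bound the conductance of the sets for which this happens (Proposition 1).
- With suitable parameters, `hk-relax` finds a set that contains the seed and has conductance $O(\sqrt{\phi\log k/\log\log k})$. The work is $k\cdot\mathrm{poly}(\log k,1/\phi)$ (Theorem 1).
- No diffusion can replace $\log k/\log\log k$ by a smaller function of $k$. This holds even if its coefficients depend on the graph and the seed, and even if the output need only meet $S$ (Theorem 2).

## 2. Preliminaries

Graphs $G=(V,E)$ are finite, simple, undirected and connected. We write $d_v$ for degrees, $\mathbf D$ for the degree matrix, $\mathbf A$ for the adjacency matrix, and $\mathbf P=\mathbf A\mathbf D^{-1}$. Logarithms are natural.

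**Conductance.** The volume $\mathrm{vol}(A)$ of a set is the sum of its degrees, and $\partial(A)$ is the number of edges leaving it. Its conductance is $\phi(A)=\partial(A)/\min\{\mathrm{vol}(A),\mathrm{vol}(V\setminus A)\}$. For functions on $V$, put
$$\|g\|^2=\sum_v d_vg(v)^2,\qquad \mathcal E(f,g)=\sum_{vw\in E}(f(v)-f(w))(g(v)-g(w)),\qquad \mathcal R(g)=\frac{\mathcal E(g,g)}{\|g\|^2}.$$
We use the rounding step of Cheeger's inequality [3]: if $g\ge0$ is nonzero and its support has at most half the volume, then some nonempty set $\{g>\theta\}$ with $\theta\ge0$ has conductance at most $\sqrt{2\mathcal R(g)}$.

**Diffusions and sweeps.** A *diffusion* from a seed $s$ is a vector $\mathbf f=\sum_{n\ge0}\alpha_n\mathbf P^n\mathbf e_s$ with $\alpha_n\ge0$ and $\sum\alpha_n=1$. Its *scores* are $u=\mathbf D^{-1}\mathbf f$. A *sweep set* is a nonempty set $A\ne V$ of nodes of positive score with $\min_Au\ge\max_{V\setminus A}u$. Ties may be broken in any way.

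**The heat kernel.** This is the diffusion $\mathbf h_t=\exp\{-t(\mathbf I-\mathbf P)\}\mathbf e_s$, and we write $u_t$ for its scores. By reversibility, $\|u_t\|^2=u_{2t}(s)$. By the spectral theorem, $u_t(s)$ is nonincreasing in $t$.

## 3. When the heat kernel drops its seed

PageRank has $\alpha_n=(1-\alpha)\alpha^n$. Every score other than the seed's is $\alpha$ times the average of the neighboring scores, so the seed is ranked first.

For the heat kernel, let $q(t)$ be the least root in $[0,1]$ of $q=e^{-t(1-q)}$. This is the extinction probability of a Poisson branching process with mean $t$.

**Proposition 1.** *If a sweep set $A$ of $\mathbf h_t$ omits the seed, then $t>1$ and $\phi(A)>q(t)$. Conversely, if $r$ is a positive integer and $1/r>q(t)$, then in some graph a sweep set of conductance $1/r$ omits the seed. For $r\ge3$ it is the unique best sweep set.*

The ground-truth experiments in [6] use $t=5$, where $q(t)\approx0.007$. So very good communities can omit their seeds at ordinary parameter values.

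## 4. Algorithm

**Our objective.** We are given a seed, bounds $k$ and $\phi\le1$ on the volume and conductance of a target set, and a fraction $\beta\in(0,1)$ of seeds on which we may fail. We want a small set of low conductance that contains the seed.

### 4.1 The procedure

Let $t_1=\beta\log\log k/(8\phi)$.

1. Take a grid in $[t_1/2,t_1]$ with spacing $\phi/\log^3k$.
2. At each grid point, run `hk-relax` with tolerance $\varepsilon=\phi/(k\log^3k)$.
3. Among the resulting sweep sets that contain the seed and have volume at most $k\log k$, return one of least conductance.

**Theorem 1.** *Let $k$ exceed an absolute constant, and let $k\log k\le\mathrm{vol}(V)/2$. Suppose $\mathrm{vol}(S)\le k$ and $\phi(S)\le\phi$. For seeds making up at least a $1-\beta$ fraction of the volume of $S$, the procedure returns a set $A$ that contains the seed and satisfies*
$$\phi(A)=O\left(\sqrt{\frac{\phi\,\log k}{\beta\,\log\log k}}\right).$$
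*The work is $k\cdot\mathrm{poly}(\log k,1/\phi)$. The exact heat kernel also has such a sweep set at some time $t\le t_1$.*

### 4.2 Outline of the analysis

We apply Cheeger rounding to a function of the scores that becomes constant below the seed's score. Every set it produces then contains the seed. If all these sets expand well, a potential resembling the $(1+\delta)$-th moment of the scores decays quickly.

Mass ranked far above the seed escapes this argument, but the identity $\|u_t\|^2=u_{2t}(s)$ limits that mass to $O(\delta)$. We can therefore continue until the mass left in $S$ falls to a small power of $1/\log k$. This takes time of order $\phi^{-1}\log\log k$. Appendix B gives the details.

## 5. A graph that is hard for every diffusion

**Theorem 2.** *There are constants $c,c_0>0$ with the following property. For every large integer $m$ and every integer $1\le\ell\le e^{c_0m}$, there is a graph with a set $S$ whose volume $k$ and conductance $\phi$ satisfy*
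$$\log k=\Theta(m),\qquad \phi=\Theta\!\left(\frac{\log(m\ell)}{m\ell^2}\right),\qquad k\log k\le\mathrm{vol}(V)/2 .$$
*For every seed in $S$ and every diffusion, each sweep set $A$ that meets $S$ has*
$$\phi(A)\ge\frac c\ell=\Omega\left(\sqrt{\frac{\phi\,\log k}{\log(1/\phi)}}\right).$$

This matches Theorem 1 whenever $\phi\ge(\log k)^{-O(1)}$. Hence the optimal $\kappa$ in a guarantee of the form $\sqrt{\kappa(k)\phi}$ is $\Theta(\log k/\log\log k)$. Adding the seed to a sweep set by hand does not help, because the result is a sweep set of a diffusion with larger $\alpha_0$.

### 5.1 The construction

Set
$$T=m\ell^2,\quad M=2^{20m},\quad J=60m\ell,\quad w_i=\lceil Me^{i/\ell}\rceil,\quad \lambda=\frac1{2\lfloor T/(40\log T)\rfloor}.$$
For small $c_0$ and large $m$,
$$20\log T\le\lambda T\le21\log T,\qquad T^{40}\le e^m,\qquad \lambda\le\frac1{200\ell^2}.\tag{1}$$

A *bundle of width $w$* between two nodes consists of $w$ paths of length two, with new midpoints. The *ground* is a clique on $R$ nodes, where $R$ is chosen last and is sufficiently large. A *ground edge* ends in the ground, and no two ground edges share a ground node.

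**The target.** Take a 3-regular graph on $2^{10m}$ nodes with edge expansion bounded below by an absolute constant [5]. Replace each edge by a path of length $\ell$ to obtain $H$. Let $S=V(H)\times[M]$, with two nodes adjacent when their $H$-coordinates are adjacent. We call each set $\{x\}\times[M]$ a *cloud*. Every node of $S$ gets $\lceil20\lambda M\rceil$ ground edges.

**Funnels and traps.** Each $v\in S$ owns new nodes $z_0,\dots,z_J$.

- For $1\le i<J$, a bundle of width $w_i$ joins $z_i$ to $z_{i+1}$. The node $z_J$ has $w_J$ ground edges. The nodes $z_1,\dots,z_J$ and these bundles form the *funnel* of $v$.
- For $1\le i\le J$, a *side bundle* of width $\lceil MT^{-4}\rceil$ joins $v$ to $z_i$.
- The *trap* $z_0$ is joined to $z_1$ by a bundle of width $b=\lceil MT^{-10}\rceil$. Pendant leaves bring its degree to $b/(2\lambda)\le M$.

**The reservoir.** A clique $W$ on $M^{1/2}$ nodes is joined by a single edge to one node $v^*\in S$. For each $1\le j\le J$, an independent set $Y_j$ of $M^{1/4}$ nodes is joined completely to $W$. Each node of $Y_j$ has $\lceil w_jM^{-1/4}\rceil$ ground edges.

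**Trees.** The non-ground nodes defined so far induce a connected, non-bipartite graph on a set $V_1$. Choose $n_0$ so that any two of its nodes are joined within $V_1$ by walks of every length $n\ge n_0$. Add $M^3$ complete binary trees of depth $n_0$, and give each of their leaves two ground edges.

Degrees in $S$ lie in $[2M,4M]$, and $\phi(S)=\Theta(\lambda)$. This gives the parameters stated in Theorem 2.

### 5.2 Outline of the analysis

A good set that meets $S$ must contain most of $S$ or many traps. We show that any such sweep set also contains a comparable volume of nodes that expand well.

The walk needs about $T$ steps to spread over $S$, and by then little mass remains there. At first, mass entering the seed's funnel through the side bundles supplies the expanding nodes. Later the seed's trap supplies them. The other traps together hold more mass than the seed's trap. However, mass deep in the funnel left that trap at least $T$ steps earlier, when it was much fuller. At very late times the reservoir takes over.

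These comparisons hold for each walk length separately, so they pass to every diffusion. Appendix C gives the details.

## 6. Related work

**Local Cheeger inequalities.** The bound of Andersen, Chung and Lang [1] is the best we know for diffusion sweep sets that contain the seed. Chung [4] introduced heat kernel sweeps. Oveis Gharan and Trevisan [8] and Kwok and Lau [7] obtain conductance $O(\sqrt{\phi/\epsilon})$ with volume $O(k^{1+\epsilon})$, without requiring the output to contain the seed. Theorem 1 keeps the seed up to $\epsilon\approx\log\log k/\log k$. Theorem 2 shows that diffusion sweeps cannot keep it for asymptotically larger $\epsilon$.

**Techniques.** Running past time $1/\phi$ with an exponential lower bound on the probability of staying in $S$ is the idea of [7, 8]. Our Lemma 1 is a continuous-time version of their estimate. The dissipation inequality (4) is a form of the Stroock–Varopoulos inequality [9].

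**Lower bounds.** Zhu, Lattanzi and Mirrokni [10] show that their analysis of well-connected sets is tight for a PageRank vector from a particular seed. Chan, Kwok and Lau [2] prove limitations for random walk methods whose output must be small. Theorem 2 covers every seed in the target, every coefficient sequence and every output size.

## 7. Conclusions

When a community must contain its seed, the heat kernel attains the best possible dependence on the target's volume among all diffusions. Two questions remain. For $\phi$ below every inverse power of $\log k$, our bounds differ by a factor $\sqrt{\log(1/\phi)/\log\log k}$. Also, Theorem 1 does not promise a connected set, and we do not know the best guarantee for the component of the seed.

## References

1. R. Andersen, F. Chung, K. Lang. Using PageRank to locally partition a graph. *Internet Math.* 4, 2007.
2. S. O. Chan, T. C. Kwok, L. C. Lau. Random walks and evolving sets: faster convergences and limitations. *SODA*, 2017.
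3. F. Chung. *Spectral Graph Theory*. AMS, 1997.
4. F. Chung. The heat kernel as the pagerank of a graph. *PNAS* 104, 2007.
5. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.
6. K. Kloster, D. F. Gleich. Heat kernel based community detection. *KDD*, 2014.
7. T. C. Kwok, L. C. Lau. Finding small sparse cuts by random walk. *APPROX-RANDOM*, 2012.
8. S. Oveis Gharan, L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. *FOCS*, 2012.
9. N. Th. Varopoulos. Hardy–Littlewood theory for semigroups. *J. Funct. Anal.* 63, 1985.
10. Z. A. Zhu, S. Lattanzi, V. Mirrokni. Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132.

## Appendix A. Proof of Proposition 1

Let $\chi\ge0$ be a Perron eigenvector of $\mathbf P^T$ restricted to $A$, normalized by $\sum_A d_v\chi(v)=1$. Write its eigenvalue as $1-\gamma$. Then $0<\gamma\le\phi(A)$. Summing the eigenvalue equation gives $\sum\chi(v)=\gamma$, where the sum runs over edges $vw$ with $v\in A$ and $w\notin A$.

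Let $\theta=\min_Au_t$ and $y(x)=\sum_Ad_v\chi(v)u_x(v)$. Since $e^xu_x(w)$ is strictly increasing in $x$, we have $u_x(w)<\theta e^{t-x}$ for $w\notin A$ and $x<t$. Hence $y'<-\gamma y+\gamma\theta e^{t-x}$. Also $y(0)=0$ and $y(t)\ge\theta$, so
$$\gamma\int_0^te^{(1-\gamma)x}\,dx>1.\tag{2}$$
For $\gamma=1$ this says $t>1$. For $\gamma<1$ it says $\gamma>e^{-t(1-\gamma)}$. In both cases (2) is equivalent to $t>1$ and $\gamma>q(t)$.

For the converse, take cliques on $r+1$ and $R$ nodes that share only $s$, and put $\gamma=1/r$. By reversibility, $d_su_t(v)$ is the probability that the continuous-time walk from $v$ is at $s$ at time $t$. As $R\to\infty$, this tends to $e^{-t}$ at $s$ and to $0$ on the rest of the large clique. On the other $r$ nodes it tends to $e^{-t}$ times the left side of (2).

These $r$ nodes therefore form a sweep set, of conductance $1/r$. Its proper subsets have larger conductance, and its proper supersets have conductance at least $1/2-o(1)$. ∎

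## Appendix B. Proof of Theorem 1

Put $L=\frac18\log\log k$, $\delta=L/\log k$ and $\mu=e^{-L}$. Then $t_1=\beta L/\phi$.

**Lemma 1.** *For seeds making up at least a $1-\beta$ fraction of the volume of $S$, we have $\sum_{v\in S}\mathbf h_t(v)\ge\mu$ for all $t\le t_1$.*

*Proof.* Let $X$ be the continuous-time walk with all jumps out of $S$ suppressed. The degree distribution on $S$ is stationary for $X$. Let $\sigma(v)$ be the fraction of edges at $v$ that leave $S$. The original walk stays in $S$ until time $t_1$ with probability
$$\mathbb E_s\exp\Big(-\int_0^{t_1}\sigma(X_t)\,dt\Big)\ge\exp\Big(-\mathbb E_s\int_0^{t_1}\sigma(X_t)\,dt\Big).$$
The degree-weighted average over $s$ of the last expectation is at most $\phi t_1=\beta L$. Apply Markov's inequality. ∎

Fix such a seed. By Cauchy–Schwarz on $S$, $u_{t_1}(s)=\|u_{t_1/2}\|^2\ge\mu^2/k$. Define
$$a=u_{t_1}(s)/2\le\tfrac12,\qquad \eta=\mu^2/(4k)\le a/2,\qquad z_t=(u_t-\eta)_+/a .$$

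**The potential.** For $z\ge0$ write $\bar z=\min\{z,1\}$. Define $\Phi$ and $\Psi$ by
$$\Phi(0)=0,\qquad\Phi'(z)=\tfrac12(\bar z^{\,\delta}+\bar z),\qquad\Psi(z)=\tfrac12\big(\sqrt\delta\,\bar z^{(1+\delta)/2}+\bar z\big).$$
Direct calculation gives $\Psi'^2\le\Phi''$ away from $0$ and $1$, and $\frac14z\bar z^{\,\delta}\le\Phi(z)\le z\bar z^{\,\delta}$. Moreover,
$$\Phi(z)\le\frac4\delta\Psi(z)^2+\delta z^2.\tag{3}$$
Indeed, for $z\le1$ we have $4\Psi^2\ge\delta z^{1+\delta}$. For $1\le z\le1/\delta$ we have $4\Psi^2\ge1\ge\delta z$. For $z\ge1/\delta$ we have $z\le\delta z^2$.

Let $U(t)=a\sum_vd_v\Phi(z_t(v))$, which is at most $1$, and let $g_t=\sqrt a\,\Psi(z_t)$. The heat equation gives
$$U'(t)=-\mathcal E(\Phi'(z_t),u_t)\le-a\,\mathcal E(\Phi'(z_t),z_t)\le-\mathcal E(g_t,g_t).\tag{4}$$
The first inequality holds because $u\mapsto(u-\eta)_+$ is nondecreasing and 1-Lipschitz. The second follows on each edge from Cauchy–Schwarz and $\Psi'^2\le\Phi''$.

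**The potential stays large.** Let $t\le t_1$. The nodes of $S$ with $u_t\ge\mu/(2k)$ carry mass at least $\mu/2$. On them $az_t\ge u_t/2$ and $\bar z_t\ge k^{-2}$. Hence, for large $k$,
$$U(t)\ge\tfrac1{16}\mu k^{-2\delta}=\tfrac1{16}e^{-3L}\ge4\delta.\tag{5}$$

**Finding the set.** Let $t\in[t_1/2,t_1]$. Then $a\|z_t\|^2\le u_{2t}(s)/a\le2$, so (3) gives $U\le\frac4\delta\|g_t\|^2+2\delta$. With (5), this yields
$$\|g_t\|^2\ge\delta U(t)/8\ge\delta^2/2.$$
Now (4) gives $(\log U)'\le-\delta\,\mathcal R(g_t)/8$. By (5), $\log U$ falls by at most $4L$ on this interval. So at some time $t$ in it,
$$\mathcal R(g_t)\le\frac{64L}{\delta t_1}=\frac{512\,\phi\log k}{\beta\log\log k}.$$

The function $g_t$ is a nondecreasing function of $u_t$. It attains its maximum at $s$, because $u_t(s)\ge2a\ge\eta+a$. Its support has volume at most $1/\eta\le k\log k$. Cheeger rounding gives the required sweep set of the exact heat kernel.

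**Approximation.** Let $t'$ be the grid point nearest $t$. By [6, Theorem 1], `hk-relax` returns scores $\hat u$ with $\|\hat u-u_{t'}\|_\infty<\varepsilon$, and here $\varepsilon\le\eta/2$. Define $\hat g$ from $\hat u$ as $g_t$ was defined from $u_t$. It is again maximal at $s$. The supports of $\hat g$ and $g_{t'}$ lie in $\{u_{t'}>\eta/2\}$, which has volume at most $2/\eta\le k\log k$.

Since $|\Psi(z)-\Psi(z')|^2\le|z-z'|$,
$$\|g_t-g_{t'}\|^2\le\|\mathbf h_t-\mathbf h_{t'}\|_1\le2|t-t'|,\qquad\|g_{t'}-\hat g\|^2\le2\varepsilon/\eta.$$
Both bounds are $o(\phi\delta^2)$, and hence $o(\phi\|g_t\|^2)$. As $\mathcal E(f,f)\le2\|f\|^2$ for all $f$, we obtain $\mathcal R(\hat g)=O(\mathcal R(g_t)+\phi)$. Rounding $\hat g$ gives a set of the required conductance among those the procedure examines.

**Bounding work.** The work bound stated in [6] is exponential in $t$, so we count more carefully. The algorithm has residual blocks $j=0,\dots,N$, where $N=O(t+\log(1/\varepsilon))$ suffices. After the first step, a relaxation at node $v$ in block $j$ costs $d_v$ and removes mass at least $e^t\varepsilon d_v/(2N\psi_j(t))$. Here $\psi_j(t)\,t^j/j!=\sum_{i=j}^Nt^i/i!\le e^t$.

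At most $t^j/j!$ mass ever enters block $j$, so that block costs at most $2N/\varepsilon$. A run therefore costs $O(d_s+N^2/\varepsilon)$, and there are $O(\phi^{-2}\log^4k)$ runs. Sorting for the sweeps adds a logarithmic factor. ∎

## Appendix C. Proof of Theorem 2

Implied constants are absolute, and we use (1) freely. Let $K$ consist of $S$, the traps and $W$. Then $\mathrm{vol}(K)\le M^3$. Let $F$ consist of the funnels, the sets $Y_j$ and the trees.

**Lemma 2.** *If $A$ contains no ground node, then*

1. $\mathrm{vol}(A\cap F)=O(\ell\,\partial(A))$;
2. $\mathrm{vol}(A)=O(\ell\,\partial(A)+\mathrm{vol}(A\cap K))$;
3. $\min\{\mathrm{vol}(A\cap S),\mathrm{vol}(S\setminus A)\}=O(\ell\,\partial(A))$.

*Proof.* In a given funnel, let $z_i$ be the last of $z_1,\dots,z_J$ in $A$. Each of its $w_i$ onward paths or ground edges contains a boundary edge, while $z_1,\dots,z_i$ have total degree $O(\ell w_i)$. Most edges at a node of $Y_j$ are ground edges. Any $r$ tree nodes have at least $r$ boundary edges. Finally, each edge at a midpoint or pendant leaf in $A$ is either a boundary edge or can be charged to its other endpoint. This proves (1) and (2) of the lemma.

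For the third claim, let $X\subseteq V(H)$, and let $X_0$ be its nodes of degree 3. Then $|X|\le3\ell|X_0|+\ell\,\partial_H(X)$, and the same holds for the complement. Also $\partial_H(X)$ is at least the boundary of $X_0$ in the expander. Hence $\min\{|X|,|V(H)\setminus X|\}=O(\ell\,\partial_H(X))$.

Let $a_x$ be the fraction of cloud $x$ in $A$, and take $X=\{x:a_x\ge1/2\}$. An edge $xy$ of $H$ contributes $M^2(a_x(1-a_y)+a_y(1-a_x))$ to $\partial(A)$. This is at least $M^2\min\{a_x,1-a_x\}$, and it is at least $M^2/2$ if $xy$ leaves $X$. So $A\cap S$ differs from $X\times[M]$ by volume $O(\partial(A))$, and $M^2\partial_H(X)\le2\partial(A)$. The claim follows. ∎

Fix $s\in S$. Call a node of $S$ *far* if its $H$-coordinate is at distance at least $9m\ell$ from that of $s$. All but an $O(2^{-m})$ fraction of $S$ is far. Let $B$ consist of the far nodes other than $v^*$, together with the traps of all nodes other than $s$ and $v^*$.

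For $6m\ell\le j\le28m\ell$, let $\Gamma_j$ be the union of three *classes*: the seed's node $z_j$, the midpoints between the seed's $z_j$ and $z_{j+1}$, and $Y_j$. Each class has volume between $w_j$ and $3w_j$. By symmetry, scores are constant on each class.

### C.1 The walk killed at the ground

In this subsection $X_n$ is the discrete-time walk from $s$, killed on reaching the ground. A *double step* is two consecutive steps. From a trap, a double step leads to $z_1$ with probability $\lambda$ and otherwise returns to the trap. Put
$$\Lambda=\sqrt{1-\lambda},\qquad\bar\Lambda=\sqrt{1-\lambda+T^{-8}}\le(1-1/T)^2 .$$

Let $\zeta$ be the walk on $\mathbb Z$ from $0$ whose steps $+1,-1,0$ have probabilities
$$\frac1{2(1+e^{-1/\ell})},\qquad\frac{e^{-1/\ell}}{2(1+e^{-1/\ell})},\qquad\frac12 .$$
Double steps from $z_i$ with $1<i<J$ have these probabilities up to factors $1\pm O(T^{-4})$. At $z_1$, the probabilities of moving to $z_2$ and of staying are at least those of $\zeta$.

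**Lemma 3.** *For all $n$, $\Pr(X_n\in B\text{ and }W\text{ has not been visited})\le T^{-7}\bar\Lambda^n$.*

*Proof.* Kill the walk at $W$ as well, and let $Q$ be its averaging operator. For $\rho\in[1-2\lambda,1]$, define $f=1$ on $S$ and $f(z_i)=e^{-i/(2\ell)}$ for $i\ge1$. Give all traps one value in $[0,T^8]$. On midpoints and pendant leaves, set $f=\rho^{-1}Qf$.

We claim that $Qf\le\rho f$ away from the traps. On $S$, the ground edges give $Qf\le1-5\lambda+O(JT^{-4})\le\rho$. For the walk $\zeta$, one step multiplies the expectation of $e^{-\zeta/(2\ell)}$ by
$$\frac12+\frac1{2\cosh(1/(2\ell))}\le1-\frac1{20\ell^2}.$$
The ends of the funnel only lower this factor. Rounding, the side bundle and the trap raise it by $O(T^{-2})$. So the double-step average of $f$ from $z_i$ is at most $\rho^2f(z_i)$, which proves the claim.

First take trap value $T^8$ and $\rho=\bar\Lambda$. Then $Qf\le\rho f$ holds at the traps too. From any start in $S$, it follows that
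$$\Pr(X_n\text{ is a trap})\le T^{-8}\bar\Lambda^n,\qquad\Pr(X_n\in B)\le\bar\Lambda^n.\tag{6}$$
Next take trap value $0$ and $\rho=1-2\lambda$. From any node in $S$ or adjacent to a trap,
$$\Pr(X_n\in S\text{ and no trap has been visited})\le(1-2\lambda)^n\le e^{-\lambda n}\Lambda^n.\tag{7}$$

Split paths at their last visit to a trap. By (6) and (7), the probability of being in $S$ at time $n$ after visiting a trap is at most $(2/\lambda)T^{-8}\bar\Lambda^n\le\frac1{10}T^{-7}\bar\Lambda^n$.

It remains to count paths that end at a far node and avoid the traps. For $n\ge T$, (7) bounds their probability by $T^{-20}\Lambda^n$.

For $n<T$, note that the successive $H$-coordinates follow a simple random walk on $H$ until killing. To become far, this walk must complete $8m$ crossings between nodes of degree 3. The crossing times are independent copies of the exit time of a simple random walk from $(-\ell,\ell)$. By Kolmogorov's inequality, each is at most $\ell^2/4$ with probability at most $1/4$. At least half of them must be that short. By Hoeffding's inequality, this has probability at most $e^{-m}\le T^{-20}\Lambda^n$.

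Adding the contributions proves the lemma. ∎

**Lemma 4.** *For all $n\ge2$, $\Pr(X_n\in\Gamma_j)\ge T^{-5}\Lambda^n$.*

*Proof.* Let $\tau$ be the time at which $\zeta$ first reaches $j-1$. The walk $\zeta$ stays nonnegative forever with probability $1-e^{-1/\ell}\ge1/(2\ell)$. Its drift lies in $[1/(5\ell),1/(4\ell)]$, so Hoeffding's maximal inequality gives $\Pr(\tau\notin[T,T^2])\le2e^{-m}$. Thus the event
$$\mathcal G=\{\zeta\text{ stays nonnegative and }T\le\tau\le T^2\}$$
has probability at least $1/(4\ell)$.

A path of at most $T^2$ double steps among $z_1,\dots,z_{J-1}$ has at least half the probability of the corresponding path of $\zeta$. A double step from $s$ reaches any given one of its nodes $z_i$, $i\ge1$, with probability at least $T^{-4}/8$.

We show that $\Pr(X_n=z_j)\ge3T^{-5}\Lambda^n$ for even $n$. The case $n=2$ is immediate. Let $n=2r+4$ with $r\ge0$.

*Case 1: $\Pr(\mathcal G,\ \tau\ge r)\ge1/(8\ell)$.* For each path $\zeta_0,\dots,\zeta_r$ arising in this event, the walk may enter at $z_{j-\zeta_r}$, stay for one double step, and follow the translated path. That path remains among $z_1,\dots,z_{2j}$ and ends at $z_j$. The total probability is at least $T^{-4}/(256\ell)\ge3T^{-5}$.

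*Case 2: $\Pr(\mathcal G,\ \tau<r)\ge1/(8\ell)$.* The walk may go to $z_1$, then to $z_0$, stay for $r-1-\tau$ double steps, return to $z_1$, and follow $1+\zeta$ to $z_j$. Since $\tau\ge T$, the stay has probability at least $(1-\lambda)^{n/2-T}\ge T^{20}\Lambda^n$. The total probability is at least
$$\frac{T^{-4}}8\cdot\frac{T^{-10}}8\cdot T^{20}\Lambda^n\cdot\lambda\cdot\frac1{16\ell}\ge\Lambda^n .$$

For odd $n$, one more step carries at least a third of the mass at $z_j$ to the midpoints in $\Gamma_j$. ∎

**Lemma 5.** *For all $n$, $\Pr(X_n\in B)\le T^{-1}\Pr(X_n\in\Gamma_j)$.*

*Proof.* Both sides vanish for $n\le1$. Let $p_n=\Pr(X_n\in W)$. The degrees in $W$ give
$$p_{n+1}\ge(1-1/T)p_n,\qquad\Pr(X_n\in Y_j)\ge\tfrac12M^{-1/4}p_{n-1}.$$

A path that visits $W$ and ends in $B$ steps to $v^*$ after its last visit to $W$. By (6), such paths have total probability at most
$$M^{-1/2}\sum_{r=1}^np_{n-r}\bar\Lambda^{r-1}\le TM^{-1/2}p_{n-1}\le T^{-2}\Pr(X_n\in Y_j).$$

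By Lemma 3, the other paths contribute at most $T^{-7}\bar\Lambda^n$. If $n\le T^3$, then $\bar\Lambda^n\le2\Lambda^n$, and Lemma 4 bounds this contribution by $2T^{-2}\Pr(X_n\in\Gamma_j)$.

Suppose $n>T^3$. Since $H$ has diameter $O(m\ell)$, the walk is in $W$ at some fixed time $O(T)$ with probability at least $4^{-O(m\ell)}M^{-2}=e^{-O(T)}$. Hence
$$\Pr(X_n\in Y_j)\ge e^{-O(T)}(1-1/T)^n\ge e^{T^2-O(T)}\bar\Lambda^n\ge\bar\Lambda^n,$$
which is more than enough. ∎

### C.2 Restoring the ground

Let $y_n=\mathbf D^{-1}\mathbf P^n\mathbf e_s$ in the full graph. Let $o$ be a ground node with no ground edge, and put $\tilde y_n=y_n-y_n(o)$.

**Lemma 6.** *If $R$ is large enough, then for every seed in $S$, every $n$ and every $j\in[6m\ell,28m\ell]$,*
$$\sum_{v\in B}d_v\,\tilde y_n(v)_+\le\frac2T\sum_{v\in\Gamma_j}d_v\,\tilde y_n(v),\tag{8}$$
*and the right side is positive for $n\ge2$. At each tree root, $y_n$ is zero for $n<n_0$ and is less than $\min_{V_1}y_n$ for $n\ge n_0$.*

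*Proof.* Ground nodes with no ground edge all have the same score. On the remaining nodes, whose number does not depend on $R$, we therefore have $\tilde y_n=Q_R^n\mathbf e_s/d_s$ for a matrix $Q_R$.

As $R\to\infty$, $Q_R$ tends to the averaging matrix $Q_\infty$ whose ground rows are zero. By reversibility, $y_n^0=Q_\infty^n\mathbf e_s/d_s$ is the score vector of the killed walk.

The block of $Q_\infty$ on $V_1$ is primitive. Because of $W$, its Perron root $\nu$ is at least $1-1/T$. The tree blocks have spectral radius at most $2\sqrt2/3$, as the test function $2^{-\mathrm{depth}/2}$ shows. So $\nu$ is a simple and strictly dominant eigenvalue of $Q_\infty$.

For large $R$, the matrix $Q_R$ then has a simple dominant eigenvalue $\nu_R\to\nu$. Its spectral projection converges to that of $Q_\infty$, and $\nu_R^{-n}Q_R^n$ approaches this projection geometrically, uniformly in $R$. Consequently
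$$\sup_n\|\nu_R^{-n}\tilde y_n-\nu^{-n}y_n^0\|_\infty\to0\qquad(R\to\infty).$$

The vectors $\nu^{-n}y_n^0$ converge to a vector that is positive on $V_1$. With Lemma 4, this shows that their mass on $\Gamma_j$ is bounded away from zero for $n\ge2$. Lemma 5 now gives (8) for $n\ge2$. For $n\le1$, both sides of (8) vanish.

For $n\ge n_0$, the vectors $\nu^{-n}y_n^0$ are bounded away from zero on $V_1$ and vanish on the trees. For $n<n_0$, the walk cannot reach a root. This proves the last claim. There are finitely many seeds and indices $j$, so one $R$ serves for all. ∎

### C.3 Bounding every sweep set

Let $u=\sum\alpha_ny_n$ and $\tilde u=u-u(o)$, and let $A$ be a sweep set that meets $S$.

If $A$ or its complement contains $r$ ground nodes with $1\le r\le R/2$, then that side has at least $rR/2$ boundary edges and volume at most $2rR$. In this case $\phi(A)\ge1/4$. So we may assume that one side contains no ground node.

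**Case 1: $A$ contains no ground node.** Then $\theta=\min_A\tilde u\ge0$. We first show that
$$\mathrm{vol}(A\cap B)=O(\ell\,\partial(A)).\tag{9}$$

Assume $A\cap B\neq\emptyset$. Then $\alpha_n>0$ for some $n\ge2$. Let $B'=\{v\in B:\tilde u(v)\ge\theta\}$, which contains $A\cap B$.

Within a cloud, the nodes other than $s$ and $v^*$ can be permuted, along with everything attached to them, by automorphisms that fix $s$. So $B'$ has at least $M-2$ nodes, each of degree at least $MT^{-10}$. Hence $M^{3/2}\le\mathrm{vol}(B')\le M^3$. Choose $j\in[6m\ell,28m\ell]$ with $w_j\le\mathrm{vol}(B')\le3w_j$.

Summing (8) with weights $\alpha_n$ gives
$$\theta w_j\le\frac2T\sum_{v\in\Gamma_j}d_v\tilde u(v)\le\frac{18}T\,w_j\max_{\Gamma_j}\tilde u,$$
and the maximum is positive. It therefore exceeds $\theta$. So $A$ contains a whole class of $\Gamma_j$, and $\mathrm{vol}(A\cap F)\ge w_j$. Part 1 of Lemma 2 now gives (9).

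If $A$ holds at least half the volume of $S$, then $\mathrm{vol}(A\cap S)\le2\,\mathrm{vol}(A\cap B)$. Otherwise part 3 of Lemma 2 applies. Either way, $\mathrm{vol}(A\cap S)=O(\ell\,\partial(A))$.

The set $K\setminus(S\cup B)$ consists of $W$ and at most two traps, so its volume is at most $4M$. Since $A$ meets $S$, this is at most $2\,\mathrm{vol}(A\cap S)$. Thus $\mathrm{vol}(A\cap K)=O(\ell\,\partial(A))$, and part 2 of Lemma 2 gives $\mathrm{vol}(A)=O(\ell\,\partial(A))$.

**Case 2: $\bar A=V\setminus A$ contains no ground node.** If $\bar A$ misses $K$, part 2 of Lemma 2 gives $\mathrm{vol}(\bar A)=O(\ell\,\partial(A))$.

Otherwise take $v\in K\cap\bar A$. By Lemma 6, each tree root has score zero or score less than $u(v)$. So all $M^3$ roots lie in $\bar A$, and $\mathrm{vol}(\bar A\cap F)\ge M^3\ge\mathrm{vol}(K)$. Parts 1 and 2 of Lemma 2 again give $\mathrm{vol}(\bar A)=O(\ell\,\partial(A))$.

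In both cases $\phi(A)=\Omega(1/\ell)$. Finally,
$$\frac{\phi\log k}{\log(1/\phi)}=\Theta\Big(\frac{\lambda m}{\log T}\Big)=\Theta(\ell^{-2}),$$
which completes the proof. ∎
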